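# SHARP CONDITIONS AND RATES IN THE ASYMPTOTIC NORMALITY OF CONDITIONAL MODE ESTIMATION FOR FUNCTIONAL DEPENDENT DATA

Claude

*Autonomous unpublished manuscript*

We study the local linear estimator of the conditional mode, centred at its population version, for stationary functional data with mixing coefficients $\alpha(k)=O(k^{-a})$, $a>0$. We assume a smooth model and kernel, a non-degenerate local design, a bound on joint probabilities, and mild restrictions on the bandwidths. The estimator is asymptotically normal, uniformly over these processes, if and only if $nh_H^5\phi_x(h_K)\to\infty$ and an explicit dependence index $D_n$ tends to zero. With three derivatives of the conditional density, the Kolmogorov distance is bounded by the sum of $(nh_H^3\phi_x(h_K))^{-1/2}$, $D_n$ and an exponentially small term. Each term is sharp when it dominates the others: the first if the third derivative at the mode is not zero, the second in the worst case, and the third in its exponent.

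**Key words:** Functional data analysis; local linear method; conditional mode; strong mixing; Berry–Esseen bound.

**2010 Mathematics Subject Classification:** 62G05, 62G20, 60F05.

## 1. Introduction and Motivations

The conditional mode is a natural predictor of a real response from a curve when the conditional law is skewed (see Ferraty and Vieu [10]). For independent real data, Romano [16] obtained limit laws of the kernel mode under the condition $nh^5/\log n\to\infty$. For functional covariates, asymptotic normality of the Nadaraya–Watson type estimator was studied by Ezzahrioui and Ould-Saïd [9] under strong mixing and by Bouzebda *et al.* [6] for ergodic data. Demongeot *et al.* [7] applied the local linear smoother of Barrientos-Marin *et al.* [2] to the conditional density and mode. Later work on this smoother includes normality of the conditional density under censoring [3], consistency of the mode under truncation [5], and consistency for heterogeneous mixing data [13].

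The closest result is Theorem 1 of Bouanani, Rahmani, Laksaci and Rachdi [4]. It states that the local linear mode estimator is asymptotically normal when $\alpha(k)\le Ck^{-a}$ and $nh_H^3\phi_x(h_K)/\log n\to\infty$, among other conditions. Its hypotheses ask for $a>1$, while its proof invokes $a>3$. It gives no rate, and we know of no published rate for this estimator. For the kernel density estimator, Kuffner *et al.* [11] give a rate when $a>2$ and the joint densities of all orders are bounded.

Under the assumptions of Section 3.1, we go further in two ways.

1. For every $a>0$, we give a necessary and sufficient condition for uniform asymptotic normality. It contains no logarithm, and it can hold for non-summable mixing coefficients. It also shows that the bandwidth condition of [4] is not sufficient.
2. With one more derivative, we bound the error of the normal approximation by three terms and prove a lower bound for each. The usual linearization has a remainder of order $(nh_H^5\phi_x(h_K))^{-1/2}$. No power of this quantity appears in our bound. It is replaced by an exponentially small term, whose exponent we determine.

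Several ideas are borrowed. Inverting an estimating equation is classical for quantiles (see Lahiri and Sun [12]). Comparing a global maximum with a count of critical points goes back to Skovgaard [17] and Taylor *et al.* [18]. Lemma 4 combines the dependent Lindeberg method (Rio [15], Bardet *et al.* [1]) with blocking and with Tikhomirov's [19] way of factoring out the characteristic function. Rare long clusters are a familiar source of counterexamples under mixing (see Doukhan *et al.* [8]).

Section 2 defines the estimator. Section 3 contains the assumptions and the theorems, which are deduced from lemmas proved in Section 4.

## 2. Local Linear Estimator Construction

Let $(X_i,Y_i)$ be a strictly stationary process in $\mathfrak F\times\mathbb R$ with marginal law $\mu$, where $(\mathfrak F,d)$ is a semi-metric space. Let $f^{x'}$ be the conditional density of $Y_1$ given $X_1=x'$. We fix $x\in\mathfrak F$ and a compact interval $S$, and write $\theta$ for the maximizer of $f^x$ on $S$.

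As in [4], $\beta$ and $\delta$ are known real functions on $\mathfrak F^2$ with $|\delta|=d$, and $K$ and $H$ are kernels. Put
$$h=h_H,\qquad G=H^{(1)},\qquad K_i=K\big(\delta(x,X_i)/h_K\big),\qquad b_i=\beta(X_i,x)/h_K,\qquad N_j=\sum_{i=1}^nK_ib_i^j .$$
The estimator $\widehat f^x(y)$ is the intercept of the least squares fit of $h^{-1}G((y-Y_i)/h)$ on $b_i$ with weights $K_i$. When $N_0N_2>N_1^2$,
$$\widehat f^x(y)=\frac{\sum_iK_i(1-\widehat\rho\,b_i)\,G((y-Y_i)/h)}{h\sum_iK_i(1-\widehat\rho\,b_i)},\qquad \widehat\rho=\frac{N_1}{N_2},$$
and the denominator is positive. We let $\widehat\theta$ be any measurable maximizer of $\widehat f^x$ on $S$. When $N_0N_2=N_1^2$, both $\widehat\theta$ and $\widehat\rho$ are arbitrary.

To define the population versions, set
$$B=\{x':d(x,x')\le h_K\},\qquad \phi=\phi_x(h_K)=\mathbb P(X_1\in B),\qquad m_j=\mathbb E[K_1b_1^j]/\phi,$$
$$\rho=\frac{m_1}{m_2},\qquad W_i=K_i(1-\rho b_i),\qquad f_n(y)=\frac{\mathbb E[W_1G((y-Y_1)/h)]}{h\,\mathbb EW_1}.$$
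Let $\theta_n$ be the maximizer of $f_n$ on $S$, and put
$$s_n^2=\frac{\operatorname{var}\big[W_1G'((\theta_n-Y_1)/h)\big]}{nh^4(\mathbb EW_1)^2f_n''(\theta_n)^2},\qquad T_n=\frac{\widehat\theta-\theta_n}{s_n}.$$
The centring and the scale depend on the process only through $\mu$.

## 3. Main Result

### 3.1 *Assumptions and notations*

The letters $c,C$ denote positive constants, $\|\cdot\|$ is the norm of $L^2(\mathbb R)$, and $\Phi$ is the standard normal distribution function. All inequalities are meant for large $n$. We write
$$p=h\phi,\qquad r_n=(nh^3\phi)^{-1/2},\qquad \lambda_n=nh^5\phi .$$
Let $J=\mathbb R$. If $G$ has compact support, $J$ may instead be any open interval containing $S$.

**(H1)** $K$ is measurable, bounded, nonnegative and zero outside $[-1,1]$. Moreover $|\beta(x',x)|\le Cd(x,x')$, $\phi>0$ and $\liminf(m_0m_2-m_1^2)>0$.

**(H2)** $\int G=1$, $G$ is of class $C^2$, $G''$ is Lipschitz, and $|G^{(j)}(s)|\le C(1+s^2)^{-2}$ for $0\le j\le3$ (almost everywhere for $j=3$).

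**(H3)**

(i) For $x'$ near $x$, $f^{x'}\le C$ on $\mathbb R$ and $f^{x'}$ is of class $C^2$ on $J$. For $j\le2$, $\sup_J|f^{x'(j)}|\le C$, and $\sup_J|f^{x'(j)}-f^{x(j)}|\to0$ as $d(x,x')\to0$.

(ii) The maximizer $\theta$ is unique and interior to $S$, and $f^{x(2)}(\theta)<0$.

(iii) $\sup_{y\in J}\big|\mathbb E[K_1b_1^j(f^{X_1(1)}(y)-f^{x(1)}(y))]\big|\le Ch_K\phi$ for $j=0,1$.

**(H4)** $h_K\to0$, $h\to0$, $r_n\to0$, $h\log(n\phi)\to0$ and $\lambda_nh_K^2=O(1)$.

**(H5)** $\alpha(k)\le Ak^{-a}$ for all $k\ge1$, where $a>0$.

**(H6)** For a sequence $\chi_n\in[p^2,p]$, all $i\ne j$ and all intervals $I,I'$ of length $h$,
$$\mathbb P(X_i,X_j\in B,\ Y_i\in I,\ Y_j\in I')\le A\chi_n,\qquad \mathbb P(X_i,X_j\in B)\le A\chi_nh^{-2}.$$

For the rates we add the following.

**(H7)** Assumption (H3)(i) holds with three derivatives in place of two.

Fix $\mu$, the kernels, the bandwidths, $a$, $(\chi_n)$ and $A\ge A_0$, where $A_0$ depends only on the bound on the conditional densities. Let $\mathcal P_n$ be the class of strictly stationary processes with marginal law $\mu$ that satisfy (H5) and (H6). It contains the independent sequence. Constants and $o(\cdot)$ terms are uniform over $\mathcal P_n$. Put
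$$\Delta_n=\sup_t|\mathbb P(T_n\le t)-\Phi(t)|,\qquad \Delta_n^*=\sup_{\mathcal P_n}\Delta_n ,$$
$$D_n=\min\Big\{1,\ \frac{\chi_n^{1-1/a}}{p},\ \Big(n\,(\chi_n/p)^{a+1}\Big)^{1/(a+2)}\Big\},\qquad z_n=\frac{h\,\|G'\|}{s_n\|G''\|}.$$
With $\nu_n=\phi\,\mathbb EW_1^2/(\mathbb EW_1)^2\asymp1$, Lemma 5 gives
$$s_n^2\sim\frac{\nu_nf^x(\theta)\|G'\|^2}{nh^3\phi\,f^{x(2)}(\theta)^2},\qquad z_n^2\sim\frac{\lambda_n\,f^{x(2)}(\theta)^2}{\nu_nf^x(\theta)\|G''\|^2}. \tag{1}$$

### 3.2 *Comments on the assumptions*

Assumption (H1) says that the local regression is not degenerate. It does not require the symmetry $m_1\to0$. If $m_1\to0$, then $\nu_n=\phi\,\mathbb EK_1^2/(\mathbb EK_1)^2+o(1)$, and (1) is the variance given in [4]. Assumptions (H2) and (H3) contain regularity conditions that [4] does not list, in particular one more derivative of $H$. The Gaussian and triweight kernels satisfy (H2), and (H3)(iii) holds if $f^{x'(1)}$ is uniformly Lipschitz in $x'$.

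The last two conditions of (H4) hold whenever $nh^3\phi(h^4+h_K^4)=O(1)$. They therefore allow both undersmoothing and the usual optimal bandwidths.

Assumption (H6) always holds with $\chi_n=p$. Suppose that $\mathbb P(X_i,X_j\in B)=O(\phi^{1+\epsilon})$ with $0<\epsilon\le1$, as in [4]. Then one can take $\chi_n=\min(p,\phi^{1+\epsilon})$. If the conditional densities of $(Y_i,Y_j)$ given $(X_i,X_j)$ are also uniformly bounded, one can take $\chi_n=h^2\phi^{1+\epsilon}$.

Centring at $\theta$ instead of $\theta_n$ changes $\Delta_n$ by at most $|\theta_n-\theta|/s_n$. Under (H7), suppose that $G$ is even and that $\mathbb E[W_1(f^{X_1(1)}-f^{x(1)})]=O(h_K^2\phi)$ uniformly on $J$, which is the usual local linear bias. Then $f_n'(\theta)$, and hence $\theta_n-\theta$, is $O(h^2+h_K^2)$.

**Theorem 1** — *Under (H1)–(H6),*
$$\Delta_n^*\to0\quad\Longleftrightarrow\quad nh_H^5\phi_x(h_K)\to\infty\ \text{ and }\ D_n\to0 .$$
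*If $D_n\to0$ or the data are independent, and $\lambda_n\not\to\infty$, then no deterministic centring and no scale of order $r_n$ make $\widehat\theta$ asymptotically standard normal.*

**Theorem 2** — *Assume (H1)–(H7) and $\lambda_n\to\infty$. Put $\kappa=f^{x(3)}(\theta)/(2f^{x(2)}(\theta))$ and let $0<\eta<1$. There are constants $c,C$, depending on $\eta$, with the following properties.*

(i) *For every process in $\mathcal P_n$,*
$$\sup_t\big|\mathbb P(T_n\le t)-\Phi(t)-\kappa s_nt^2\Phi'(t)\big|\le\eta\,r_n+C\big(D_n+e^{-(1-\eta)z_n^2/2}\big).$$
*In particular, $\Delta_n^*\le C\big(r_n+D_n+e^{-(1-\eta)z_n^2/2}\big)$.*

(ii) *For every process in $\mathcal P_n$, $\ \Delta_n\ge e^{-(1+\eta)z_n^2/2}-C(r_n+D_n)$.*

(iii) $\Delta_n^*\ge cD_n-C\big(r_n+e^{-(1-\eta)z_n^2/2}\big)$.

*For independent data, the bounds on the individual process in (i) and (ii) hold with $D_n$ replaced by $0$.*

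**Corollary 3** — *Assume the hypotheses of Theorem 2.*

(a) *Suppose $\kappa\ne0$ and $e^{-\gamma z_n^2/2}\le r_n$ for some $\gamma<1$. Then $\Delta_n^*\asymp r_n+D_n$. If also $D_n=o(r_n)$, or if the data are independent, then*
$$\Delta_n\sim\frac{s_n}{e\sqrt{2\pi}}\left|\frac{f^{x(3)}(\theta)}{f^{x(2)}(\theta)}\right|.$$

(b) *Suppose $r_n+D_n\le e^{-\gamma z_n^2/2}$ for some $\gamma>1$, with $D_n$ omitted for independent data. Then $\log\Delta_n\sim-z_n^2/2$.*

For independent data with $\kappa\neq0$, the rate thus changes at $z_n^2\sim2\log(1/r_n)$. We do not determine the rate on this boundary. The process that attains (iii) depends on $n$, as is usual for worst-case bounds.

In the standard case $\chi_n=p^2$, we have $D_n\to0$ if and only if $a>2$ or $n(h\phi)^{a+1}\to0$. For instance, let $\phi\asymp h_K^v$ and $h\asymp h_K\asymp n^{-1/(v+7)}$. Then uniform normality holds exactly when $a>\min\{2,6/(v+1)\}$.

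Independent data with $\phi=n^{-1/2}$ and $h=n^{-1/8}$ satisfy the bandwidth and dependence conditions of [4] with $a=4$. Here $\lambda_n\to0$, so by Theorem 1 the normal limit stated in [4] fails for these bandwidths.

### 3.3 *Proof of Theorems 1 and 2*

Put $q=2(a+1)/(a+2)\in(1,2)$. We drop the index $n$ from $r,\lambda,z,\chi$. By (H4), $e^{-c/h}=o(r)$ for every $c>0$. Note also that $(np)^{-1/2}=hr$.

**Lemma 4** — *Let $(\xi_i)$ be a strictly stationary real sequence with $\alpha(k)\le Ak^{-a}$, $|\xi_i|\le1$, $\mathbb E|\xi_1|\le Ap$, and $\mathbb E|\xi_i\xi_j|\le A\chi$ for $i\ne j$. Here $0<p\le1$ and $\chi\ge p^2$ are arbitrary. Let $\Sigma=\sum_{i=1}^n(\xi_i-\mathbb E\xi_i)$ and $\sigma^2=n\operatorname{var}\xi_1$. Put*
$$D'=\chi^{1-1/a}/p\ \text{ if } a>1,\qquad D'=\infty\ \text{ if } a\le1,\qquad D''=\big(n(\chi/p)^{a+1}\big)^{1/(a+2)}.$$

(i) *For $0<\eta<1$ and $y=v\sqrt{np}>0$,*
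$$\mathbb P(|\Sigma|>y)\le2\exp\Big(-\frac{(1-\eta)y^2}{2\sigma^2+4y}\Big)+C_\eta\min(D'v^{-2},D''v^{-q}).$$

(ii) *If $\chi\le1$ and $\operatorname{var}\xi_1\ge p/A$, then*
$$\sup_t|\mathbb P(\Sigma\le t\sigma)-\Phi(t)|\le C\big((np)^{-1/2}+\min(D',D'')\big).$$

*The constants depend only on $a$, $A$ and, in (i), $\eta$.*

Let $\mathcal G$ be the class of measurable functions $\xi$ such that, for some $y_0$,
$$|\xi(x',y)|\le\mathbf 1_B(x')\big(1+(y-y_0)^2/h^2\big)^{-1}.$$
Write $\Sigma(\xi)=\sum_{i\le n}(\xi(X_i,Y_i)-\mathbb E\xi)$. We say that a process has property $\mathcal T(D)$ if the following two bounds hold.

- For $\xi\in\mathcal G$, $0<\eta<1$ and $y\ge\sqrt{np}$,
$$\mathbb P(|\Sigma(\xi)|>y)\le2\exp\Big(-\frac{(1-\eta)y^2}{2n\operatorname{var}\xi+4y}\Big)+C_\eta D\Big(\frac{\sqrt{np}}y\Big)^q. \tag{2}$$
- For $\xi$ depending on $x'$ only with $|\xi|\le\mathbf 1_B$, and for each fixed $\omega>0$,
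$$\mathbb P\big(|\Sigma(\xi)|>\omega\sqrt{np}/h\big)\le o(r)+CD(\omega^{-2}+\omega^{-q}). \tag{3}$$

Independent data have $\mathcal T(0)$, by Bernstein's inequality. If $D_n<1$, every process in $\mathcal P_n$ has $\mathcal T(D_n)$. Indeed, cutting $\mathbb R$ into intervals of length $h$ shows that Lemma 4 applies to each $\xi\in\mathcal G$, which gives (2). For (3), apply Lemma 4(i) with $(\phi,\chi/h^2)$ in place of $(p,\chi)$. The exponential term is at most $2e^{-c\omega^2/h}$, and the other term is at most $C\min(h^{2/a}D'\omega^{-2},D''\omega^{-q})$.

Lemma 4(ii) also gives, for $\xi\in\mathcal G$ with $\operatorname{var}\xi\ge cp$,
$$\sup_t\big|\mathbb P\big(\Sigma(\xi)\le t\sqrt{n\operatorname{var}\xi}\big)-\Phi(t)\big|\le C(hr+D_n). \tag{4}$$
For independent data, (4) holds without $D_n$.

For $u\in S_n=(S-\theta_n)/h$, define
$$F(u)=\frac{\sum_iW_i\,G(u+(\theta_n-Y_i)/h)}{nh^3\,\mathbb EW_1\,|f_n''(\theta_n)|},\qquad Z=F-\mathbb EF.$$
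Define $F_*$ and $Z_*$ in the same way, with $K_ib_i$ in place of $W_i$ in the numerator. When $N_0N_2>N_1^2$, the variable $U=(\widehat\theta-\theta_n)/h$ maximizes
$$\widehat F=F-(\widehat\rho-\rho)F_*.$$
Let $\sigma^2(u)$ be the variance that $F'(u)$ would have for independent data, and put $\varepsilon=\sigma(0)=s_n/h$. Then $T_n=U/\varepsilon$.

By a *functional* we mean a fixed finite combination $\ell(Z)=\sum_kc_kZ^{(j_k)}(u_k)$ with $j_k\le2$. We identify it with the function $\sum_kc_kG^{(j_k)}(u_k+\cdot)/\|G'\|$ of $L^2(\mathbb R)$. This defines $\|\ell\|$ and $\langle\ell,\ell'\rangle$.

**Lemma 5** — *Under (H1)–(H4), relation (1) holds, so that $\varepsilon^{-2}\asymp z^2\asymp\lambda$. Moreover:*

(i) *On $S_n$, $\mathbb EF(0)-\mathbb EF(u)\ge cu^2$, $\ |\mathbb EF_*'(u)|\le C\min(1/h,\ h_K/h+|u|)$ and $|\mathbb EF_*''(u)|\le C$.*

(ii) *$\mathbb EF'(0)=0$. Uniformly for bounded $u=\varepsilon t$, we have $\mathbb EF''(u)\to-1$, $\sigma(u)\sim\varepsilon$ and $-\mathbb EF'(u)/\sigma(u)=t(1+o(1))$. Under (H7), the last quantity equals $t+(\kappa+o(1))s_nt^2$.*

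(iii) *For independent data, $\operatorname{var}\ell(Z)=\varepsilon^2(\|\ell\|^2+o(1))$ for every functional $\ell$.*

**Lemma 6** — *Assume (H1)–(H4) and $\mathcal T(D)$ with $D\le1$.*

(i) *If $\lambda$ is bounded and $D\to0$ along a subsequence, then along it $\limsup\mathbb P(|T_n|>t)\le Ce^{-ct^4}$ for all large $t$.*

(ii) *Let $\lambda\to\infty$, and fix $0<\eta<1$ and $\omega>0$. There is $t_n\to\infty$, with $\varepsilon t_n$ bounded and $\Phi(-t_n)\le e^{-z^2}+o(r)$, such that for $|t|\le t_n$*
$$\mathbb P\big(F'(\varepsilon t)\le-C\omega r\varepsilon\big)-\mathcal E_n\le\mathbb P(T_n\le t)\le\mathbb P\big(F'(\varepsilon t)\le C\omega r\varepsilon\big)+\mathcal E_n, \tag{5}$$
$$\mathcal E_n=o(r+D)+CD(\omega^{-2}+\omega^{-q})+C_\eta e^{-(1-\eta)z^2/2}.$$
*The constant $C$ does not depend on $\omega$.*

**Lemma 7** — *Assertion (ii) of Theorem 2 holds.*

**Lemma 8** — *Assume (H1)–(H4) and $\lambda\to\infty$. There are a number $D\in[cD_n,1]$ and a process in $\mathcal P_n$ with property $\mathcal T(D)$ such that, for all real $y$,*
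$$\mathbb P\big(Z'(\varepsilon)\le y\,\sigma(\varepsilon)\big)\le\Phi(1)-cD+|y-1|+Chr .$$

PROOF OF THEOREM 2: Assertion (i) is trivial if $D_n=1$. Otherwise, (4) gives for $|t|\le t_n$
$$\mathbb P(F'(\varepsilon t)\le y)=\Phi\Big(\frac{y-\mathbb EF'(\varepsilon t)}{\sigma(\varepsilon t)}\Big)+O(hr+D_n).$$
Since $s_n|t|\le Ch$, Lemma 5(ii) and Taylor's formula show that, uniformly,
$$\Phi\big(-\mathbb EF'(\varepsilon t)/\sigma(\varepsilon t)\big)=\Phi(t)+\kappa s_nt^2\Phi'(t)+o(r).$$
Insert this in (5) and take $\omega$ small. This proves (i) for $|t|\le t_n$. For $|t|>t_n$, use monotonicity, the bound on $\Phi(-t_n)$, and the fact that $s_nt^2\Phi'(t)=o(r)$ there.

Assertion (ii) is Lemma 7. For (iii), apply (5) at $t=1$ to the process of Lemma 8, with $y=1+O((1+\omega)r)$. This gives
$$\mathbb P(T_n\le1)\le\Phi(1)-cD+C(1+\omega)r+\mathcal E_n .$$
Now fix $\omega$ so large that $C(\omega^{-2}+\omega^{-q})\le c/2$. □

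PROOF OF THEOREM 1: Without (H7), the first expansion in Lemma 5(ii) replaces the second. The bound on $\Delta_n^*$ in Theorem 2(i) and the bound in Theorem 2(iii) then hold with an additional $o(1)$. So, when $\lambda\to\infty$, we have $\Delta_n^*\to0$ if and only if $D_n\to0$.

Suppose that $\lambda\not\to\infty$, and that $D_n\to0$ or the data are independent. By Lemma 6(i), $T_n$ is tight along a subsequence, and its limit laws have tails $O(e^{-ct^4})$. If a recentred and boundedly rescaled version of $T_n$ were asymptotically standard normal, one of these limit laws would be a non-degenerate normal law, which is impossible. Since $\mathcal P_n$ contains the independent sequence, $\lambda\to\infty$ is necessary for $\Delta_n^*\to0$. □

PROOF OF COROLLARY 3: Take $\eta$ small in Theorem 2. Part (b) follows from (i) and (ii). In (a), the equivalent for $\Delta_n$ follows from (i) and $\sup_tt^2\Phi'(t)=2/(e\sqrt{2\pi})$. Applied to independent data, it gives $\Delta_n^*\ge cr_n$. Together with (i) and (iii), this yields $\Delta_n^*\asymp r_n+D_n$. □

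## 4. Appendix

We use the inequalities of Bernstein, Rosenthal and Berry–Esseen for independent variables, and Esseen's smoothing inequality. We also use two other standard facts.

- If $V,V'$ are bounded complex variables, measurable with respect to a past and a future $k$ steps apart, then $|\mathbb EVV'-\mathbb EV\,\mathbb EV'|\le16\,\alpha(k)\|V\|_\infty\|V'\|_\infty$ (see [15]).
- The characteristic function of a standardized independent sum with third-order Lyapunov ratio $L$ differs from $e^{-t^2/2}$ by at most $16L|t|^3e^{-t^2/3}$ for $|t|\le1/(4L)$ ([14], Chapter V, Lemma 1).

PROOF OF LEMMA 4: Fix $\tau>0$ and put $t=\tau\sqrt{np}$. Let $P_j=\exp(i\tau(\xi_1+\dots+\xi_j))$, with $P_j=1$ for $j\le0$. Set $\psi_j=\mathbb EP_j$, $g=\psi_1$ and $\zeta_j=e^{i\tau\xi_j}-g$.

*Step 1: one term at a time.* We have $|\zeta_j|\le\tau(|\xi_j|+\mathbb E|\xi_1|)$ and $|P_l-P_{l-1}|\le\tau|\xi_l|$. The moment bounds and the covariance inequality therefore give
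$$|\mathbb E[\zeta_j(P_{j-k}-P_{j-k-1})]|\le C\tau^2\min(\chi,k^{-a}),\qquad k\ge1. \tag{6}$$
Let $e_j=\psi_j-g\psi_{j-1}=\mathbb E[\zeta_jP_{j-1}]$. It is the sum over $k$ of the expectations in (6), and
$$\psi_n-g^n=\sum_{j=1}^ng^{n-j}e_j. \tag{7}$$
Hence $|\psi_l-g^l|\le C\tau^2l^2\chi$ for all $l$. If $a>1$, we also get
$$|e_j|\le C\tau^2pD',\qquad |\psi_n-g^n|\le CD't^2. \tag{8}$$

*Step 2: blocks.* Suppose $\tau^2\chi\le1$ and let $M=\lceil(\tau^2\chi)^{-1/(a+2)}\rceil$. For $j\ge M$, put $V=P_j/P_{j-M}-\psi_M$. Then
$$|\psi_j-\psi_M\psi_{j-M}|\le|\mathbb E[V(P_{j-M}-P_{j-2M})]|+|\mathbb E[VP_{j-2M}]|\le C(\tau^2M^2\chi+M^{-a}).$$
The right side is at most $C\tau^2M^2\chi$, and by Step 1 we may replace $\psi_M$ by $g^M$. Iterate from $j=n$ down to an index $l<M$, and apply Step 1 to $\psi_l$. This yields
$$|\psi_n-g^n|\le C\tau^2\chi\min\Big(nM,\ \frac{M^2}{1-|g|^M}\Big). \tag{9}$$
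In particular,
$$|\psi_n-g^n|\le Cn(\tau^2\chi)^{q/2}=CD''t^q. \tag{10}$$
The bound (10) is trivial when $\tau^2\chi>1$.

*Step 3: proof of (i).* Take a $C^\infty$ function $\varphi$ with values in $[0,1]$, equal to $1$ on $[-\sqrt{1-\eta},\sqrt{1-\eta}]$ and to $0$ outside $[-1,1]$. Let $\Sigma^\circ$ be the analogue of $\Sigma$ for independent copies of $\xi_1$. Fourier inversion, (8) and (10) give
$$|\mathbb E\varphi(\Sigma/y)-\mathbb E\varphi(\Sigma^\circ/y)|\le C_\eta\min(D'v^{-2},D''v^{-q}).$$
It remains to bound $\mathbb P(|\Sigma^\circ|>\sqrt{1-\eta}\,y)$ by Bernstein's inequality.

*Step 4: proof of (ii).* Let $D=\min(D',D'')$. We may assume $D\le1\le np$. Put $\tau_0=\min\{1/8,\ 1/(D\sqrt{np})\}$. By Esseen's inequality and the estimate for independent sums quoted above, it suffices to prove
$$\int_0^{\tau_0}|\psi_n-g^n|\,\frac{d\tau}\tau\le CD. \tag{11}$$
For $\tau\le1/8$, symmetrization gives $|g|\le e^{-cp\tau^2}$. So (9) and $\chi\ge p^2$ imply
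$$|\psi_n-g^n|\le C\big(\tau^2M^2\chi+M\chi/p\big)\le C\big((M\chi/p)^2+M\chi/p\big).$$
The left side is at most $2$. Hence
$$|\psi_n-g^n|\le CM\chi/p\le CD''t^{q-2}. \tag{12}$$
If $D=D''$, then (11) follows from (10) for $t\le1$ and from (12) for $t\ge1$.

Suppose now that $D=D'$, so that $a>1$, and put $m=\chi^{-1/a}$. Then $D''t^{q-2}=D'(\tau m)^{q-2}$. By (8) and (12), the ranges $t\le1$ and $\tau m\ge1$ contribute at most $CD'$ to (11).

In the remaining range, put $Q=\lceil m(\tau m)^{-1/(a+1)}\rceil\le2/\tau$ and $V=\zeta_j(P_{j-1}/P_{j-Q}-1)$. Then
$$|V|\le C\tau^2Q,\qquad \mathbb E|V|\le C\tau^2Q\chi,\qquad \mathbb EV=e_{\min(j,Q)},$$
and
$$e_j=\mathbb E[\zeta_jP_{j-Q}]+\mathbb E[V(P_{j-Q}-P_{j-2Q})]+\mathbb E[(V-\mathbb EV)P_{j-2Q}]+\mathbb EV\,\psi_{j-2Q}.$$
By (6) and the covariance inequality, the first and third terms are $O(\tau^2Q^{1-a})$. The second is $O(\tau^3Q^2\chi)$. By the choice of $Q$, all three are $O(\tau^2pD'(\tau m)^{(a-1)/(a+1)})$.

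Next, (7) and (8) give $|\psi_l|\le|g|^l+CD'$ for $l\ge0$. Therefore
$$|e_j|\le C\tau^2pD'\Big(|g|^{(j-2Q)_+}+D'+(\tau m)^{(a-1)/(a+1)}\Big).$$
Since $p\tau^2Q\le2$, a second use of (7) gives
$$|\psi_n-g^n|\le CD'\Big(t^2e^{-ct^2}+D'+(\tau m)^{(a-1)/(a+1)}\Big).$$
Integrate against $d\tau/\tau$ over the set where $1\le t\le1/D'$ and $\tau m\le1$. The result is at most $CD'(1+D'\log(1/D'))\le CD'$, which proves (11). □

PROOF OF LEMMA 5: By (H1), $|W_1|\le C\mathbf 1_B(X_1)$ and $\mathbb EW_1\asymp\phi$. Also
$$f_n^{(j)}(y)=\mathbb E\Big[W_1\int G(s)f^{X_1(j)}(y-hs)\,ds\Big]\Big/\mathbb EW_1 .$$
So $f_n^{(j)}\to f^{x(j)}$ uniformly on $S$ for $j\le2$, and for $j=3$ under (H7). It follows that $\theta_n\to\theta$, $f_n'(\theta_n)=0$, and $f_n(\theta_n)-f_n(y)\ge c(y-\theta_n)^2$ on $S$.

Since $\mathbb EF(u)=f_n(\theta_n+hu)/(h^2|f_n''(\theta_n)|)$, this gives the assertions on $\mathbb EF$ and $\mathbb EF''$. It also gives $-\mathbb EF'(u)=u(1+o(1))$ for bounded $u$, and $-\mathbb EF'(u)=u+(\kappa+o(1))hu^2$ under (H7).

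The same formula holds for $\mathbb EF_*$ with $f_n$ replaced in the numerator by a function $g_n$ whose first two derivatives are bounded on $S$. By (H3)(iii), $g_n'=(\phi m_1/\mathbb EW_1)f_n'+O(h_K)$ on $S$. Thus $g_n'(\theta_n)=O(h_K)$, and (i) follows.

Let $\widetilde G$ be a finite combination of translates of $G,G',G''$. Then
$$\frac1p\operatorname{var}\Big[W_1\widetilde G\Big(\frac{y-Y_1}h\Big)\Big]=\frac1\phi\,\mathbb E\Big[W_1^2\int\widetilde G(s)^2f^{X_1}(y-hs)\,ds\Big]-\frac1p\Big(\mathbb E\Big[W_1\widetilde G\Big(\frac{y-Y_1}h\Big)\Big]\Big)^2 .$$
The last term is $O(p)$, and $f^x(\theta)>0$. This proves (1) and (iii).

For $\widetilde G=G'$, the last term equals $ph^2(\mathbb EW_1/\phi)^2f_n'(y)^2$. Because $f^{x(1)}(\theta)=0$, the derivative in $y$ of the right side tends to $0$ uniformly for $y-\theta_n=O(h)$. Hence $\sigma(u)/\varepsilon=1+o(h|u|)$ for bounded $u$, which completes (ii). □

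PROOF OF LEMMA 6: *Step 1: a maximal inequality.* Let $I\subset S_n$ be an interval of length $w\le1$. Let $j\le2$ and $0<y\le C/h^2$, and write $\operatorname{osc}_I$ for the oscillation on $I$. We claim that
$$\mathbb P\big(\operatorname{osc}_IZ^{(j)}>wy\big)+\mathbb P\big(\sup_I|Z^{(j)}|>y\big)\le Ce^{-c\lambda y^2}+CD(\lambda y^2)^{-q/2}, \tag{13}$$
and that the same holds for $Z_*$. We may assume $\lambda y^2\ge1$.

By (2), for $\xi\in\mathcal G$ and $v>0$,
$$\mathbb P(|\Sigma(\xi)|>v\sqrt{np})\le Ce^{-c\min(v^2,\,v\sqrt{np})}+CDv^{-q}.$$
By (H2), the increment of $Z^{(j)}$ over a dyadic subinterval of length $w2^{-l}$ has the form $Cw2^{-l}\Sigma(\xi)/\sqrt{\lambda np}$ with $\xi\in\mathcal G$.

Fix $\gamma\in(1/q,1)$. If the oscillation exceeds $wy$, then by continuity, at some level $l$, one of the $2^l$ increments exceeds $c2^{-(1-\gamma)l}wy$ in absolute value. Since $\sqrt\lambda\,y\le C\sqrt{np}$, the probability of this is at most
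$$C\sum_{l\ge0}2^l\Big(e^{-c2^{\gamma l}\lambda y^2}+D\,2^{-\gamma ql}(\lambda y^2)^{-q/2}\Big).$$
This proves the bound for the oscillation. Adding the value at one point gives the bound for the supremum.

*Step 2: localization.* Let $\Omega_1$ be the event that $|N_j-n\phi m_j|\le C\omega\sqrt{np}/h$ for $j=0,1,2$. By (3),
$$\mathbb P(\Omega_1^c)\le o(r)+CD(\omega^{-2}+\omega^{-q}).$$
On $\Omega_1$, (H1) gives $N_0N_2>N_1^2$ and $|\widehat\rho-\rho|\le C\omega hr$. By Lemma 5(i), for $|u|\ge1$,
$$\mathbb EF(0)-\mathbb EF(u)-|\widehat\rho-\rho|\,|\mathbb EF_*(u)-\mathbb EF_*(0)|\ge cu^2-C\omega r|u|\ge cu^2/2 .$$
Suppose $l\le|U|<l+1$ for an integer $l\ge1$. Since $\widehat F(U)\ge\widehat F(0)$, one of $|Z|,|Z_*|$ exceeds $cl^2$ at $U$ or at $0$. As $l\le C/h$, (13) gives for every integer $k\ge1$
$$\mathbb P(|U|\ge k,\ \Omega_1)\le C\sum_{l\ge k}\big(e^{-c\lambda l^4}+D(\lambda l^4)^{-q/2}\big). \tag{14}$$
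If $\lambda$ is bounded, take $k=\lfloor\varepsilon t\rfloor$ with $t$ large. Then $k\ge ct$, and $\lambda l^4\ge ct^2l^2$ for $l\ge k$. Since $q>1$, the right side of (14) is at most $Ce^{-ct^4}+CD$. This proves (i).

*Step 3: concavity.* From now on $\lambda\to\infty$. Call an event *negligible* if its probability is $O(e^{-z^2})+o(D)$.

By (13) and (14), we can fix a large integer $k$ with the following property. On $\Omega_1$, outside a negligible event, $|U|<k$ and $Z_*',Z_*''$ are bounded by a constant on $[-k,k]$. Lemma 5 then gives, uniformly on $[-k,k]$ and with deterministic $o(1)$ terms,
$$\widehat F'(u)=-u+Z'(u)+o(1),\qquad \widehat F''(u)=-1+Z''(u)+o(1). \tag{15}$$
By (13) again, for each $\eta_1>0$ there is $w_0>0$ such that, outside a negligible event,
$$\operatorname{osc}_IZ^{(j)}\le\eta_1\quad\text{for } j\le2\text{ and all intervals } I\subset[-k,k]\text{ of length at most }2w_0. \tag{16}$$

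Under (15) and (16), $\widehat F''<0$ on $[-k,k]$ unless $Z''(u)>1-2\eta_1$ at some point of a fixed finite grid. For independent data, $\operatorname{var}Z''(u)\sim z^{-2}$. In (2), the corresponding threshold has order $h^2np$, which is $o(np)$ and is much larger than $\sqrt{np}$. So, for small $\eta_1$, each of these finitely many events has probability at most $2e^{-(1-\eta)z^2/2}+o(D)$.

When $|U|<k$ and $\widehat F''<0$ on $[-k,k]$, we have for $|u|\le k$
$$U\le u\iff\widehat F'(u)\le0. \tag{17}$$

*Step 4: removal of $\widehat\rho$.* Let $t_n=\min(k/\varepsilon,1/h)$. For large $k$ it has the stated properties. Let $|t|\le t_n$. By (H4), $h_K\le C\varepsilon$, so Lemma 5(i) gives $|\mathbb EF_*'(\varepsilon t)|\le C\varepsilon/h$. By (13),
$$\mathbb P\big(|Z_*'(\varepsilon t)|>\varepsilon/h\big)\le Ce^{-c/h^2}+CDh^q=o(r+D).$$
Thus, on $\Omega_1$ and outside an event of probability $o(r+D)$,
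$$|\widehat F'(\varepsilon t)-F'(\varepsilon t)|\le C\omega r\varepsilon. \tag{18}$$
Together with (17), this proves (5). □

PROOF OF LEMMA 7: We show that a local maximum which is not global occurs often enough to change the law of $U$. We may assume $D_n<1$. We may also assume $\varepsilon\ge h$, since otherwise $e^{-z^2/2}=o(r)$. Use the proof of Lemma 6 with $\omega=1$ and $D=D_n$, or $D=0$ for independent data.

By (4), (18) and Lemma 5(ii),
$$\mathbb P(\widehat F'(u)\le0)=\Phi(u/\varepsilon)+O(r+D),\qquad |u|\le1. \tag{19}$$
By (4) and Lemma 5(iii), for every nonzero functional $\ell$ and every fixed $y>0$,
$$\mathbb P(\ell(Z)\ge y)=\exp\Big(-\frac{y^2/\|\ell\|^2+o(1)}{2\varepsilon^2}\Big)+O(r+D). \tag{20}$$
We call $y^2/\|\ell\|^2$ the *cost* of this event.

*Step 1: a path with a non-global maximum.* Put $\varsigma=\|G''\|/\|G'\|$, so that $z=1/(\varepsilon\varsigma)$. Fix $u_0\in(0,1/2)$ with $u_0^2\varsigma^2\le\eta/2$. For $0\le\gamma<1$, let
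$$\ell_\gamma(Z)=u_0Z'(u_0)+(1-\gamma)\varsigma^{-2}Z''(u_0).$$
Since $\int G'G''=0$, we have $I_\gamma:=\|\ell_\gamma\|^2=u_0^2+(1-\gamma)^2\varsigma^{-2}$. Therefore
$$\frac{I_\gamma}{2\varepsilon^2}\le\frac{I_0}{2\varepsilon^2}\le\Big(1+\frac\eta2\Big)\frac{z^2}2 . \tag{21}$$

The function $\Gamma(v)=\|G'\|^{-2}\int G(s)G(s+v)\,ds$ is even and of class $C^6$, with $\Gamma''(0)=-1$ and $\Gamma^{(4)}(0)=\varsigma^2$. For every functional $\ell$, we have $\langle\ell,\ell_\gamma\rangle=\ell(\Lambda_\gamma)$, where
$$\Lambda_\gamma(u)=-u_0\Gamma'(u-u_0)+(1-\gamma)\varsigma^{-2}\Gamma''(u-u_0).$$
Put $\Psi_\gamma(u)=\Lambda_\gamma(u)-u^2/2$. Then
$$\Psi_\gamma'(u_0)=0,\qquad \Psi_\gamma''(u_0)=-\gamma,\qquad \Psi_\gamma'''(u_0)=-u_0\varsigma^2<0 .$$
Hence $\Psi_0(u_1)>\Psi_0(u_0)$ for some $u_1\in(0,u_0)$. Fix $\gamma>0$ so small that $\Psi_\gamma(u_1)>\Psi_\gamma(u_0)$ as well.

Next fix $\eta_1$, small compared with this difference and with $I_0-I_\gamma$. Finally fix a small $w\le w_0$, with $w_0$ as in (16). Put $u_\pm=u_0\pm w$ and $I=[u_-,u_+]$. For small $w$, we have $\Psi_\gamma'(u_-)>0>\Psi_\gamma'(u_+)$.

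*Step 2: counting critical points.* Define
$$\mathcal A=\{\widehat F'(u_-)>0\ge\widehat F'(u_+)\},$$
$$\mathcal B=\{\widehat F'\text{ vanishes somewhere on }I\text{, and }\widehat F''\ge0\text{ somewhere on }I\}.$$
On $\Omega_1$, the event $\{u_-<U\le u_+\}$ implies $\mathcal A\cup\mathcal B$. Also, $\{\widehat F'(u_-)\le0<\widehat F'(u_+)\}\subset\mathcal B$. Consequently
$$\mathbb P(\widehat F'(u_+)\le0)-\mathbb P(\widehat F'(u_-)\le0)-\mathbb P(u_-<U\le u_+)\ge\mathbb P(\mathcal A,\,U\notin I)-2\mathbb P(\mathcal B)-\mathbb P(\Omega_1^c).$$
By (19), this gives
$$2\Delta_n\ge\mathbb P(\mathcal A,\,U\notin I)-2\mathbb P(\mathcal B)-C(r+D). \tag{22}$$

*Step 3: the two probabilities.* Under (15) and (16), $\mathcal B$ forces
$$Z'(u_0)\ge u_0-w-\eta_1-o(1),\qquad Z''(u_0)\ge1-\eta_1-o(1).$$
So it forces $\ell_0(Z)\ge I_0-C(w+\eta_1)$. For small $\eta_1$ and $w$, this event has a cost strictly larger than $I_\gamma$.

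On the other hand, $\{\ell_\gamma(Z)\ge I_\gamma\}$ has cost exactly $I_\gamma$. Let $\ell$ be a functional and let $\eta_2,s>0$. The event $\{\ell_\gamma(Z)\ge I_\gamma,\ \ell(Z)\ge\ell(\Lambda_\gamma)+\eta_2\}$ implies
$$(\ell_\gamma+s\ell)(Z)\ge I_\gamma+s\,\ell(\Lambda_\gamma)+s\eta_2 .$$
The latter event has cost
$$\frac{(I_\gamma+s\,\ell(\Lambda_\gamma)+s\eta_2)^2}{I_\gamma+2s\,\ell(\Lambda_\gamma)+s^2\|\ell\|^2}=I_\gamma+2s\eta_2+O(s^2),$$
which exceeds $I_\gamma$ for small $s$.

Apply this to the three functionals $-Z'(u_-)$, $Z'(u_+)$ and $Z(u_0)-Z(u_1)$. By (20), all three satisfy $\ell(Z)<\ell(\Lambda_\gamma)+\eta_2$ with probability at least
$$\exp\Big(-\frac{I_\gamma+o(1)}{2\varepsilon^2}\Big)-C(r+D).$$
If $\eta_2$ is small and (15) and (16) hold, these three inequalities imply $\mathcal A$ and $\widehat F(u_1)>\sup_I\widehat F$. In particular $U\notin I$.

Relations (15) and (16) fail with probability $O(e^{-z^2}+r+D)$. By (21), $e^{-z^2}$ is of smaller order than the main term. Thus (22) gives
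$$2\Delta_n\ge\exp\Big(-\frac{I_\gamma+o(1)}{2\varepsilon^2}\Big)-C(r+D),$$
and (21) completes the proof. □

PROOF OF LEMMA 8: *Step 1: construction.* Put
$$L_0=\min(\chi^{-1/a},\sqrt{np}),\qquad M_0=(L_0^2/\chi)^{1/(a+2)} .$$
Then $L_0\to\infty$ and $L_0\le M_0\le(n/p)^{1/(a+2)}=o(n)$. A direct computation shows that $M_0^{-a-1}L_0^2/p$ is the smaller of the last two entries in the definition of $D_n$.

For a small constant $\vartheta>0$, set
$$L=\lfloor\vartheta L_0\rfloor,\qquad M=\lceil M_0\rceil,\qquad \varrho=\vartheta D_np/L_0^2\le M_0^{-a-1},\qquad D=\varrho L^2/p .$$
Then $D\sim\vartheta^3D_n$ and $D\le\vartheta$. Until $\vartheta$ is fixed, constants do not depend on it.

Independently for each $j\in\mathbb Z$, start a cluster at $j$ with probability $\varrho$. A cluster at $j$ marks $L$ sites, chosen uniformly among $j+1,\dots,j+M$. A given site is then marked with probability $\pi_0\le\varrho L=Dp/L=o(p)$.

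Choose a bounded interval $I_G$ on which $G'\ge c$. Let $E$ be the set of values of $(X_1,Y_1)$ for which $W_1\ge c$ and $(\theta_n-Y_1)/h\in I_G$. For small $c$, we have $\mu(E)\asymp p$, because $\mathbb EW_1\asymp\phi$ and $f^x(\theta)>0$. Define the probability measures
$$\mu_1=\mu(\cdot\mid E),\qquad \mu_0=\frac{\mu-\pi_0\mu_1}{1-\pi_0}\le2\mu .$$
Given the marks, draw the observations independently, from $\mu_1$ at marked sites and from $\mu_0$ elsewhere. The resulting process is stationary with marginal law $\mu$.

*Step 2: the process belongs to $\mathcal P_n$.* For $k\ge M$, $\alpha(k)=0$. For $k<M$, fewer than $M$ starting points can affect both sides of a gap of length $k$. Deleting their clusters makes the two sides independent, and changes the process with probability at most $\varrho M$. So $\alpha(k)\le3\varrho M\le6k^{-a}$.

Two given sites are both marked with probability at most $\varrho L^2/M+(\varrho L)^2\le\chi+p^2$. The other configurations contribute $O(p^2)$ and $O(\phi^2)$ respectively to the two probabilities in (H6). Hence (H5) and (H6) hold for $A\ge A_0$.

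*Step 3: the number of marks.* Let $R$ be the number of marked sites in $\{1,\dots,n\}$, and let $\bar R=R-\mathbb ER$. We claim that
$$\operatorname{var}R\asymp npD,\qquad \mathbb E|\bar R|^3\le C\big(npDL+(npD)^{3/2}\big). \tag{23}$$
The counts in consecutive blocks of $M$ sites are $1$-dependent. Each is at most $L$ times a binomial variable with parameters $(2M,\varrho)$, and $\varrho M\le1$. Rosenthal's inequality, applied to the even and the odd blocks separately, gives both upper bounds.

For $0\le j\le n-M$, starting a cluster at $j$ increases the conditional mean of $R$ by at least $L(1-\pi_0)$. Projecting $R$ on the independent starting indicators gives
$$\operatorname{var}R\ge(n-M)\varrho(1-\varrho)L^2(1-\pi_0)^2\ge cnpD.$$

*Step 4: conditioning on the marks.* Let $|\xi|\le1$, and put $\mathsf d=\int\xi\,d\mu_1-\int\xi\,d\mu_0$. Given the marks, $\Sigma(\xi)-\mathsf d\bar R$ is a sum of independent centred variables bounded by $2$. Its conditional variance is
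$$n\operatorname{var}\xi-n\pi_0(1-\pi_0)\mathsf d^2+\bar R\,(\operatorname{var}_{\mu_1}\xi-\operatorname{var}_{\mu_0}\xi). \tag{24}$$
Apply Bernstein's inequality conditionally on the event $\{|\bar R|\le\eta y/4\}$. By Chebyshev's inequality and (23), the complement of this event has probability at most $C_\eta npD/y^2$. This proves (2) and (3), so $\mathcal T(D)$ holds.

Now let $\xi(X_1,Y_1)$ be a small constant multiple of $W_1G'(\varepsilon+(\theta_n-Y_1)/h)$. Since $\varepsilon\to0$, we have $\xi\ge c$ on $E$, so $\mathsf d\asymp1$. Also $\operatorname{var}\xi\asymp p$. The relative difference between (24) and $n\operatorname{var}\xi$ has absolute mean $O(D/L+hr)$. The conditional Berry–Esseen inequality therefore gives, uniformly in $y$,
$$\mathbb P\big(Z'(\varepsilon)\le y\sigma(\varepsilon)\big)=\mathbb E\Phi(y-V)+O(hr+D/L),\qquad V=\frac{\mathsf d\,\bar R}{\sqrt{n\operatorname{var}\xi}} .$$
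By (23), and because $L\le\vartheta\sqrt{np}$ and $D\le\vartheta$,
$$\mathbb EV=0,\qquad \mathbb EV^2\ge cD,\qquad \mathbb E|V|^3\le CD\sqrt\vartheta .$$
Since $\Phi''(1)<0$, Taylor's formula gives $\mathbb E\Phi(1-V)\le\Phi(1)-cD+CD\sqrt\vartheta$. Fix $\vartheta$ small. As $L\to\infty$ and $\Phi$ is $1$-Lipschitz, the lemma follows. □
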